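# The Exact Second-Order Rate of Blind Compression for Pure-State Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Schumacher's theorem gives the leading term of the memory needed to store $N$ signals from a source of pure quantum states. We determine the next term, of order $\sqrt N$, when the encoder is blind and performance is measured by average block fidelity. The result holds at every error level in $(0,1)$, for every finite-dimensional memoryless pure-state source with positive varentropy. The limiting fidelity is the value of an optimization problem on finitely many bosonic modes, and it is not determined by the average state. If the signals cannot be split between two complementary, nonorthogonal subspaces, the limit is a bivariate normal probability and Schumacher's projection attains it. If they can, the projection is strictly suboptimal at every error level. This already happens for two equiprobable nonorthogonal states. Blind compression has the same second-order rate as visible compression exactly when the signals are eigenvectors of the average state. Finally, for signals carried by qubits, the conventional quantum autoencoder, with no encoder ancillas and an isometric decoder, attains the optimal limit.

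## 1 Introduction

Quantum memory is expensive, and compression reduces the amount that a source requires. For $N$ independent pure signals with average state $\rho$, the optimal memory has logarithmic dimension $NS(\rho)+o(N)$ [Schumacher, 1995; Jozsa and Schumacher, 1994; Barnum et al., 1996]. In the original formulation the encoder is *blind*, meaning that it receives the signals without a description of them. Performance is the average fidelity between the emitted and reconstructed blocks.

Quantum autoencoders (QAEs) [Romero et al., 2017] address the same task. Cha, Park, and Lee [2026] studied how many ancillas a QAE needs to reach the optimal fidelity $F^\star$ through an $m$-dimensional bottleneck. Their bounds imply
$$s_m^2\le F^\star\le s_m,\tag{1}$$
where $s_m$ is the sum of the $m$ largest eigenvalues of the average state. At high fidelity, Eq. (1) leaves a factor of two in the infidelity undetermined. Every possible gain from a better encoder or decoder lies within that factor.

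The gap persists for long blocks. At the entropy rate, Eq. (1) only places the limiting fidelity between $1/4$ and $1/2$. Equivalently, it leaves the $\sqrt N$ term of the optimal memory undetermined. This term is known for visible encoding and for entanglement fidelity, which correspond to the two ends of Eq. (1). To our knowledge, it has not been determined for the original problem.

In this work we determine it for every finite-dimensional pure-state source with positive varentropy. The following three qubit sources illustrate the answer. All have $\rho=\operatorname{diag}(\lambda,1-\lambda)$ with $\frac12<\lambda<1$, and we write $|\psi_\phi\rangle=\sqrt\lambda\,|0\rangle+e^{i\phi}\sqrt{1-\lambda}\,|1\rangle$.

| Source | Projection code | Optimal blind code |
|---|---|---|
| Eigenvectors of $\rho$ | $1/2$ | $1/2$ |
| $\psi_\phi$, with $\phi$ uniform on $\{0,2\pi/3,4\pi/3\}$ | $1/4$ | $1/4$ |
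| $\psi_\phi$, with $\phi$ uniform on $\{0,\pi\}$ | $1/4$ | $R(0)\in(0.37,\,0.5)$ |

*Table 1: Limiting fidelity at the entropy rate. The function $R$ is defined in Eq. (4).*

The last row reflects an operation that projection does not use. Two nonorthogonal states can be moved toward each other deterministically. Moving every signal by an angle of order $N^{-1/2}$ costs a constant factor in fidelity and removes entropy of order $\sqrt N$. The optimal encoder makes a collective measurement and uses the outcome to choose how far to move. Our converse shows that, at second order, operations of this kind account for every possible improvement over projection.

## 2 Preliminaries and prior work

Let $\mu$ be a distribution of unit vectors in a finite-dimensional Hilbert space, and let $H$ be the span of its support. Restricting codes to $H$ does not change the optimal fidelity. Logarithms are natural. Set
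$$\rho=\mathbb E|\psi\rangle\langle\psi|,\qquad S=-\operatorname{Tr}\rho\ln\rho,\qquad h=-\ln\rho-S,\qquad V=\operatorname{Tr}\rho h^2 .$$
**Throughout, the varentropy $V$ is assumed positive.** Define
$$r=\frac{\mathbb E\,\langle\psi|h|\psi\rangle^2}{V}\in[0,1].$$
Then $r=1$ exactly when every signal in the support is an eigenvector of $\rho$.

For a block $\Psi=\psi_1\otimes\cdots\otimes\psi_N$ of independent signals, let
$$F_N(m)=\max_{\mathcal E,\mathcal D}\ \mathbb E\,\langle\Psi|(\mathcal D\circ\mathcal E)(|\Psi\rangle\langle\Psi|)|\Psi\rangle .$$
The maximum runs over all channels $\mathcal E:L(H^{\otimes N})\to L(\mathbb C^m)$ and $\mathcal D:L(\mathbb C^m)\to L(H^{\otimes N})$. Let $m_N(\varepsilon)$ be the least $m$ with $F_N(m)\ge1-\varepsilon$. The *projection code* keeps the span of the top $m$ eigenvectors of $\rho^{\otimes N}$ and resets the rest to a fixed state.

We write $\gamma$ and $\Phi$ for the standard normal density and distribution function. For jointly normal standard variables $Z_1,Z_2$ with correlation $r$, set
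$$\Phi_r(x)=\Pr[Z_1\le x,\ Z_2\le x].$$
Thus $\Phi_0=\Phi^2$ and $\Phi_1=\Phi$.

**Bosonic notation.** On the Fock space over a complex Hilbert space, let $|0\rangle$ be the vacuum, let $\varphi(v)=a(v)+a^\dagger(v)$, and let $W(v)=e^{i\varphi(v)}$. The vector $W(v)|0\rangle$ is the coherent state of amplitude $iv$. The second quantization $\Gamma(T)$ acts as $T^{\otimes j}$ on $j$ particles. For coherent states $e_u,e_v$ of amplitudes $u,v$,
$$W(u)W(v)=e^{-i\operatorname{Im}\langle u,v\rangle}W(u+v),\qquad \langle e_u,\Gamma(T)e_v\rangle=\langle e_u,e_v\rangle\,e^{-\langle u,(I-T)v\rangle}.\tag{2}$$

We use the following theorem of Araki [1963]. Consider the von Neumann algebra generated by $W(v)$ for $v$ in a closed real subspace. Its commutant is generated by the symplectic complement of that subspace. The vacuum is cyclic when the subspace has dense complex span.

**Prior work.** For visible encoding, Datta and Leditzky [2015] obtained the second-order coefficient $\sqrt V\,\Phi^{-1}(1-\varepsilon)$. They also bounded the blind rate under entanglement fidelity. Abdelhadi and Renes [2019] showed that its coefficient is $\sqrt V\,\Phi^{-1}(\sqrt{1-\varepsilon})$ and is attained by projection. Both coefficients depend only on $\rho$.

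Error and strong converse exponents are studied by Hayashi [2002] and Berta and Yao [2025]. Kuroiwa [2026] proves an exponential strong converse for mixed sources. That proof, like ours, bounds the fidelity by a tensor-power operator on a purified source.

Several ingredients below come from earlier work:

- Channels that increase the overlaps of pure states are characterized by Chefles et al. [2004].
- The decomposition of a source into orthogonal components appears in Barnum et al. [2001].
- Bosonic limits of collective observables are the subject of the quantum central limit theorem and local asymptotic normality [Goderis et al., 1989; Kahn and Guţă, 2009].
- A different optimized Gaussian overlap governs second-order state conversion [Kumagai and Hayashi, 2017].

## 3 Main results

**Overview.** We first solve two cases explicitly. We then give the formula for a general source and compare it with projection and with visible compression. The last result concerns the circuit width needed to attain it.

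**Definition 3.1.** A source is *oblique* if $H=H_1\oplus H_2$ for two subspaces that are not orthogonal and whose union contains the support of $\mu$.

Linearly independent signals that are not pairwise orthogonal form an oblique source. A source is not oblique if its support is connected. Nor is it oblique if its support contains $\dim H+1$ vectors of which every $\dim H$ are independent.

**Theorem 3.2 (Non-oblique sources).** *Write $\ln m=NS+x\sqrt{NV}$. For every source, the projection code has fidelity $\Phi_r(x)+O(\ln N/\sqrt N)$, uniformly in $m$. If the source is not oblique, then also*
$$F_N(m)=\Phi_r(x)+O(\ln N/\sqrt N),$$
*and for each $\varepsilon\in(0,1)$,*
$$\ln m_N(\varepsilon)=NS+\sqrt{NV}\,\Phi_r^{-1}(1-\varepsilon)+O(\ln N).\tag{3}$$

*Proof sketch.* Consider Kraus operators that lower the observable $-\ln\rho^{\otimes N}$ by $s$. A single-signal spectral gap shows that their contribution to the fidelity is exponentially small in $s$. The part of the input rejected by the projection therefore cannot be used. See Appendix A.

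For oblique sources, this contribution need not be small. Define
$$R(x)=\sup\left(\int_{\mathbb R}\Big[\gamma(q)\sum_i\pi_i\,\gamma(q-\Delta_i)\,\mathbf 1[q-\Delta_i\le x]\Big]^{1/2}dq\right)^{2},\tag{4}$$
where the supremum is over finite probability vectors $(\pi_i)$ and shifts $\Delta_i\ge0$.

**Theorem 3.3 (Two states).** *Let the source consist of two equiprobable states with $0<|\langle\psi_+|\psi_-\rangle|<1$. If $\ln m=NS+x\sqrt{NV}+o(\sqrt N)$, then $F_N(m)\to R(x)$. Moreover, $\Phi(x)^2<R(x)<\Phi(x)$ for all $x$.*

*Proof.* See Appendix E. ∎

The single shift $\Delta=1$ gives $R(0)\ge e^{-1/4}\Phi(1/2)^2>0.37$.

We now set up the general formula. Let
$$\mathcal A=\{J\in L(H):J\psi\in\mathbb C\psi\text{ for all }\psi\in\operatorname{supp}\mu\}.$$
This algebra is diagonal in any basis of signals, so it is commutative and spanned by its idempotents. Let $Q_c$ be the minimal projections of $\mathcal A\cap\mathcal A^\dagger$, and put $p_c=\operatorname{Tr}\rho Q_c$. Each signal lies in the range of one $Q_c$, and we call $c$ its *label*.

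An operator $A$ is *centered* if it commutes with every $Q_c$ and $\operatorname{Tr}\rho Q_cA=0$ for every $c$. For block-diagonal $A$, let $A_0$ be the centered operator with $A-A_0\in\operatorname{span}\{Q_c\}$. Write $h=h_0+\sum_cy_cQ_c$, and note that $h_0=0$ exactly when $r=1$.

Let $\mathcal J$ be the space of centered elements of $\mathcal A$. Idempotents of $\mathcal A$ correspond to splittings of the support between complementary subspaces. Hence **the source is oblique exactly when $\mathcal J\ne0$.**

Let $\Omega=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle\in H\otimes H$ purify $\rho$, in an eigenbasis adapted to the $Q_c$. We write $A$ for $A\otimes I$ and $A'$ for $I\otimes A^{\mathsf T}$. Define operators $T$ and $\delta$ on $H\otimes H$ by
$$\langle A\Omega,TA\Omega\rangle=\mathbb E\,|\langle\psi|A|\psi\rangle|^2,\qquad\delta=h'-h.\tag{5}$$
By Cauchy–Schwarz, $0\le T\le I$, and the fixed space of $T$ is $\mathcal A\Omega$. Both $T$ and $\delta$ preserve
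$$\mathcal K=\{A\Omega:A\text{ centered}\}$$
and each of its label blocks $\mathcal K_c$.

Let $\mathcal F$ be the Fock space over $\mathcal K$. Let $\mathfrak M$ be the von Neumann algebra generated by $W(A\Omega)$ for centered Hermitian $A$, and set $\hat h=\varphi(h_0\Omega)$. A positive operator on $\mathcal J\Omega$ can be written as $\nu=\sum_a|J_a\Omega\rangle\langle J_a\Omega|$ with $J_a\in\mathcal J$. For such $\nu$, define
$$B_\nu=\Big(\sum_aJ_a^\dagger J_a\Big)_0,\qquad D_\nu=W\big(\tfrac i2B_\nu\Omega\big),\qquad\Delta_\nu=\operatorname{Tr}\nu\delta .$$
Both $B_\nu$ and $\Delta_\nu$ are linear functions of $\nu$.

**Definition 3.4 (Limiting problem).** Let
$$G_0(b)=\sup\sum_i\big\|\Gamma(T)^{1/2}D_{\nu_i}C_i|0\rangle\big\|^2.\tag{6}$$
The supremum is over finite families of positive operators $\nu_i$ on $\mathcal J\Omega$ and operators $C_i\in\mathfrak M$ such that
$$\sum_iC_i^\dagger C_i\le I,\qquad C_i=\mathbf 1[\hat h\le b+\Delta_{\nu_i}]\,C_i .$$
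Set $G(b)=\mathbb E\,G_0(b-Y)$, where $Y$ is normal with mean zero and variance $\sum_cp_cy_c^2$.

Here $(C_i)$ is a collective measurement. After outcome $i$, the encoder deforms the signals, which gains $\Delta_{\nu_i}$ units of room and causes the disturbance $D_{\nu_i}$. The operator $\Gamma(T)$ is the limiting fidelity test. All data in Eq. (6) are computed from one signal, and there are fewer than $(\dim H)^2$ modes.

**Theorem 3.5 (General sources).** *For every source with $V>0$, the function $G$ is a continuous, strictly increasing bijection from $\mathbb R$ onto $(0,1)$. If $\ln m=NS+b\sqrt N+o(\sqrt N)$, then $F_N(m)\to G(b)$. Consequently, for every $\varepsilon\in(0,1)$,*
$$\ln m_N(\varepsilon)=NS+G^{-1}(1-\varepsilon)\sqrt N+o(\sqrt N).$$

*Proof sketch.* For achievability, we apply the jump operators $J_a$ at rate $N^{-1/2}$ per signal. For the converse, we show that every nonzero $J\in\mathcal J$ lowers $h$ on average. A useful code can therefore apply only $O(\sqrt N)$ such jumps, together with $O(1)$ disturbances of other kinds. In this regime the jump counts become the classical variable $\nu$, and the remaining collective observables become bosonic fields. See Appendices B–D.

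**Theorem 3.6 (Comparison).** *For every source with $V>0$ and every $b\in\mathbb R$,*
$$\Phi_r(b/\sqrt V)\le G(b)\le\Phi(b/\sqrt V).$$
*The first inequality is strict if and only if the source is oblique. The second is strict if and only if $r<1$.*

*Proof.* See Appendix E. ∎

In the notation of Cha et al. [2026], the conventional architecture is the $(n,k,0,n-k)$-QAE. It applies an $n$-qubit unitary, keeps $k$ qubits, and decodes by an isometry.

**Theorem 3.7 (The conventional architecture suffices).** *Suppose that $V>0$ and that each signal occupies $n_0$ qubits. Let $n=n_0N$ and $k\ln2=NS+b\sqrt N+o(\sqrt N)$. Then the optimal fidelity of $(n,k,0,n-k)$-QAEs converges to $G(b)$.*

*Proof.* See Appendix D. ∎

## 4 Discussion

**Single copies and long blocks.** Cha et al. [2026] use a source $\mu_{1,\varepsilon}$, with small $\varepsilon$, to force encoder ancillas. They use a phase family $\mu_{\rm ph}$ to force a non-isometric decoder. Both sources have connected support, $V>0$ and $r=0$. By Theorem 3.2, their tensor powers have optimal limiting fidelity $\Phi(x)^2$, the lower end of Eq. (1).

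**Architecture and training objective.** For oblique sources, Theorems 3.6 and 3.7 show that the conventional circuit is wide enough, while keeping the principal subspace with a fixed reset is suboptimal. Maximizing the retained weight is therefore not a substitute for maximizing reconstruction fidelity.

**Limitations.** For oblique sources the answer is variational, and we prove no rate of convergence. We do not treat mixed signals or gate complexity. In the excluded case $V=0$, Eq. (1) already gives $\ln m_N(\varepsilon)=NS+O(1)$.

## 5 Conclusion

For finite-dimensional memoryless pure-state sources with positive varentropy, the second-order cost of blind compression under average fidelity is $G^{-1}(1-\varepsilon)$. A linear-algebraic property of the signals decides whether projection attains it. An explicit solution of Eq. (4) and the exact third-order term are natural next questions.

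## Appendix A. Two preliminary lemmas and the proof of Theorem 3.2

### A.1 Single-signal inequalities

**Lemma A.1.**

1. *If $0\ne J\in\mathcal J$, then $\langle J\Omega,\delta J\Omega\rangle>0$.*
2. *There are $\theta>0$ and $\kappa\in(0,1)$ such that $T\le\kappa e^{\theta\delta}$ on $\mathcal K$.*
3. *If $\mathcal J=0$, there is $\theta>0$ such that $T\le e^{-\theta\delta}$ on $H\otimes H$.*

*Proof.* (1) Write $J\psi=f(\psi)\psi$. Since $J$ is diagonalizable, some polynomial $\bar J$ in $J$ satisfies $\bar J\psi=\overline{f(\psi)}\psi$. Averaging over signals gives $\bar J\rho=(J\rho)^\dagger$, so $\bar J=\rho J^\dagger\rho^{-1}$. Also,
$$\operatorname{Tr}\rho\bar J^\dagger\bar J=\mathbb E|f|^2=\operatorname{Tr}\rho J^\dagger J.$$
With $w_{ij}=\lambda_j|J_{ij}|^2$, this reads $\sum w_{ij}\lambda_j/\lambda_i=\sum w_{ij}$. Therefore
$$\langle J\Omega,\delta J\Omega\rangle=\sum_{i,j}w_{ij}\ln\frac{\lambda_i}{\lambda_j}\ge\sum_{i,j}w_{ij}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)=0 .$$
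Equality forces $[J,\rho]=0$, and then $J^\dagger=\bar J\in\mathcal A$. In that case $J\in\operatorname{span}\{Q_c\}$, and centering gives $J=0$.

(2) On $\mathcal K$, the positive operator $I-T$ has kernel $\mathcal J\Omega$. The form of $\delta$ is positive definite on this kernel. A Schur complement therefore gives $I-T+\theta\delta>0$ for small $\theta>0$. Hence $T<I+\theta\delta\le e^{\theta\delta}$, and compactness supplies $\kappa$.

(3) The fixed space of $T$ is now $\operatorname{span}\{Q_c\Omega\}\subseteq\ker\delta$. Both operators preserve its orthogonal complement, on which $\|T\|<1$. Any sufficiently small $\theta$ works. ∎

### A.2 Removing the decoder

Let $L=\sum_jh_j$ and $P_t=\mathbf 1[L\le t]$. Then $\operatorname{rank}P_t\le e^{NS+t}$. Define the *value* of a family $(K_i)$ of operators on $H^{\otimes N}$ as
$$\sum_i\mathbb E|\langle\Psi|K_i|\Psi\rangle|^2=\sum_i\langle K_i\Omega^{\otimes N},T^{\otimes N}K_i\Omega^{\otimes N}\rangle .$$
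Its square root is a seminorm on families. If $\sum K_i^\dagger K_i\le I$ and $P$ is a projection, Cauchy–Schwarz gives
$$\text{value of }(PK_i)\le\operatorname{Tr}\rho^{\otimes N}P.\tag{7}$$
Let $g_N(t)$ be the maximal value subject to $\sum K_i^\dagger K_i\le I$ and $K_i=P_tK_i$.

**Lemma A.2.** *If $\ln m=NS+t$ and $s\ge0$, then*
$$\sqrt{g_N(t)}\le\sqrt{F_N(m)}\le\sqrt{g_N(t+s)}+e^{-s/2}.$$

*Proof.* A feasible family can be completed to a channel into $\operatorname{ran}P_t$, which has dimension at most $m$. This gives the first inequality.

For the second, take a Kraus family of $\mathcal D\circ\mathcal E$ and split it on the left by $P_{t+s}$ and $P^\perp=I-P_{t+s}$. The first part has value at most $g_N(t+s)$. Since $\mathcal E(|\Psi\rangle\langle\Psi|)\le I_m$, the second has value at most
$$\operatorname{Tr}[P^\perp\rho^{\otimes N}P^\perp\mathcal D(I_m)]\le me^{-NS-t-s}=e^{-s}.\qquad∎$$

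### A.3 Proof of Theorem 3.2

Put $a_N(t)=\mathbb E\langle\Psi|P_t|\Psi\rangle^2$. This is the probability that measurements of $L$ on two copies of $\Psi$ both give at most $t$. The pair of outcomes is a sum of $N$ bounded, centered, i.i.d. vectors, each with variances $V$ and covariance $rV$.

For such sums, the multivariate Berry–Esseen theorem gives normal approximation with error $O(N^{-1/2})$, uniformly over convex sets [Bentkus, 2005]. If $r=1$, the two outcomes coincide and the univariate theorem applies. Hence
$$a_N(t)=\Phi_r(t/\sqrt{NV})+O(N^{-1/2}).\tag{8}$$

Let $\ln m=NS+t$. The projector onto the top $m$ eigenvectors dominates $P_t$, and its part outside $P_{t+s}$ has weight at most $e^{-s}$. The reset contributes at most $\|\rho\|^N$. The fidelity of the projection code therefore lies between $a_N(t)$ and $a_N(t+s)+2e^{-s}+\|\rho\|^N$. Taking $s=\ln N$ proves the first claim, since $\Phi_r$ is Lipschitz.

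Now suppose $\mathcal J=0$, and let $(K_i)$ be feasible for $g_N(t+s)$. By Cauchy–Schwarz, the family $(K_iP_{t+2s})$ has value at most $a_N(t+2s)$.

The vectors $K_i(I-P_{t+2s})\Omega^{\otimes N}$ have total squared norm at most one. They lie in the spectral subspace where $L\le t+s$ and $L'>t+2s$. Tensorizing Lemma A.1(3) gives $T^{\otimes N}\le e^{-\theta(L'-L)}$, so these vectors contribute value at most $e^{-\theta s}$. By Lemma A.2,
$$\sqrt{a_N(t)}\le\sqrt{F_N(m)}\le\sqrt{a_N(t+2s)}+e^{-\theta s/2}+e^{-s/2}.$$
Take $s=\ln N/\min\{1,\theta\}$ and use Eq. (8). Equation (3) follows because $\Phi_r$ has a continuous positive derivative. ∎

## Appendix B. Achievability of the limiting problem

In Appendices B and C we assume $h_0\neq0$ and write $\tau=N^{-1/2}$.

### B.1 Fixing the labels

Set $\Omega_c=Q_c\Omega/\sqrt{p_c}$ and $L_0=\sum_j(h_0)_j$. For a label sequence $\mathbf c$, let $\Omega_{\mathbf c}=\bigotimes_j\Omega_{c_j}$. Define
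$$g_{\mathbf c}(t)=\max\sum_i\langle K_i\Omega_{\mathbf c},T^{\otimes N}K_i\Omega_{\mathbf c}\rangle .$$
Here the $K_i$ act on the range of $\bigotimes_jQ_{c_j}$ and satisfy $\sum K_i^\dagger K_i\le I$ and $K_i=\mathbf 1[L_0\le t]K_i$.

Every signal block lies in one such range. Only diagonal blocks of Kraus operators affect the value, and they can be optimized separately. Thus
$$g_N(t)=\mathbb E_{\mathbf c}\,g_{\mathbf c}\Big(t-\sum_jy_{c_j}\Big).\tag{9}$$

**Proposition B.1.** *Suppose that the empirical distribution of $\mathbf c=\mathbf c^{(N)}$ tends to $(p_c)$ and that $b_N\to b$. Then $g_{\mathbf c}(b_N\sqrt N)\to G_0(b)$. The same limit holds if families are restricted to at most $e^{N^{2/3}}$ operators.*

We prove the lower bound here and the upper bound in Appendix C.

### B.2 Proof of the lower bound

We repeatedly use the limit
$$\prod_j\big(1+\tau^2\alpha_{c_j}+O(\tau^3)\big)\to\exp\sum_cp_c\alpha_c.\tag{10}$$

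**Step 1: the collective measurement.** Fix a family $(C_i,\nu_i)$ feasible in Eq. (6), and fix $\eta>0$. Apply Kaplansky's density theorem to the column $(C_i)$, regarded as a matrix over $\mathfrak M$. It gives finite linear combinations $\widetilde C_i$ of the generators $W(A\Omega)$ with
$$\sum_i\widetilde C_i^\dagger\widetilde C_i\le I,\qquad\sum_i\|(\widetilde C_i-C_i)|0\rangle\|^2\le\eta^2 .$$

Define $C_{i,N}$ by replacing each $W(A\Omega)$ with $(e^{i\tau A})^{\otimes N}$. By Taylor expansion and Eq. (10), expectations of products of these unitaries in $\Omega_{\mathbf c}$ converge to the corresponding vacuum expectations.

The operators $M_N=\sum_iC_{i,N}^\dagger C_{i,N}$ are uniformly bounded. By convergence of moments, their spectral distribution in $\Omega_{\mathbf c}$ converges to one supported in $[0,1]$. Multiplying each $C_{i,N}$ on the right by $\max\{I,M_N\}^{-1/2}$ therefore enforces $\sum C_{i,N}^\dagger C_{i,N}\le I$ and changes $C_{i,N}\Omega_{\mathbf c}$ by $o(1)$.

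**Step 2: the deformation.** For $\nu=\sum_a|J_a\Omega\rangle\langle J_a\Omega|$ and large $N$, let $\Lambda_\nu$ be the single-signal channel with Kraus operators
$$\Big(I-\tau\sum_aJ_a^\dagger J_a\Big)^{1/2},\qquad\sqrt\tau\,J_a .$$
Take centered Hermitian $A_1,A_2$. For $l=1,2$, put $x_l=e^{i\tau A_l}\Omega_c$ and $u_l=(iA_l-B_\nu/2)\Omega_c$. The operator $I-T$ annihilates $\Omega_c$ and every $J_a\Omega_c$. Consequently,
$$\langle x_1,\Lambda_\nu^\dagger(T)x_2\rangle=\langle x_1,x_2\rangle-\tau^2\langle u_1,(I-T)u_2\rangle+O(\tau^3).$$
Up to a phase, $D_\nu W(A\Omega)|0\rangle$ is the coherent state of amplitude $(iA-B_\nu/2)\Omega$. Equations (2) and (10), extended by sesquilinearity, give
$$\langle C_{i,N}\Omega_{\mathbf c},\Lambda_\nu^\dagger(T)^{\otimes N}C_{i,N}\Omega_{\mathbf c}\rangle\to\|\Gamma(T)^{1/2}D_\nu\widetilde C_i|0\rangle\|^2.\tag{11}$$

Similarly, $\Lambda_\nu^\dagger(e^{is\tau h_0})=e^{is\tau h_0}+is\tau^2Z+O(\tau^3)$, where
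$$Z=\sum_a\Big(J_a^\dagger h_0J_a-\tfrac12\{J_a^\dagger J_a,h_0\}\Big),\qquad\operatorname{Tr}\rho Z=-\Delta_\nu .$$
Apply $\Lambda_\nu^{\otimes N}$ to $C_{i,N}\Omega_{\mathbf c}$. By Eq. (10) and Lévy's continuity theorem, the distribution of $\tau L_0$ in the output converges to that of $\hat h-\Delta_\nu$ in $\widetilde C_i|0\rangle$. This limit has no atoms, because $h_0\ne0$.

**Step 3: the code.** Apply $C_{i,N}$, then $\Lambda_{\nu_i}^{\otimes N}$, and then $\mathbf 1[L_0\le b_N\sqrt N]$. The total squared norm removed by the last projection tends to
$$\sum_i\|\mathbf 1[\hat h>b+\Delta_{\nu_i}]\widetilde C_i|0\rangle\|^2\le\eta^2 .$$
By Eq. (11), the square root of the resulting value is asymptotically at least that of $(C_i,\nu_i)$ minus $2\eta$.

On every input, the expected number of jumps $\sqrt\tau J_a$ is $O(\sqrt N)$. By Markov's inequality, deleting the Kraus operators with more than $N^{3/5}$ jumps costs $o(1)$. For large $N$, at most $e^{N^{2/3}}$ operators remain. Let $\eta\to0$ and take the supremum in Eq. (6). ∎

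## Appendix C. The converse

### C.1 Extended schemes

As $A$ ranges over centered Hermitian operators, $\{A\Omega\}$ and $\{A'\Omega\}$ are symplectically orthogonal real subspaces of $\mathcal K$. Each has half the real dimension of $\mathcal K$ and spans it over $\mathbb C$. By Araki's theorem, the commutant $\mathfrak M'$ is generated by the operators $W(A'\Omega)$, and the vacuum is cyclic and separating for both algebras. Since $h_0\Omega=h_0'\Omega$, bounded functions of $\hat h$ belong to both.

For centered Hermitian $A$, we have $\langle A'\Omega,B_\nu\Omega\rangle=\operatorname{Tr}\nu A'$. Equation (2) then gives
$$D_\nu^\dagger W(A'\Omega)D_\nu=e^{-i\operatorname{Tr}\nu A'}\,W(A'\Omega).\tag{12}$$

An *extended scheme at level $b$* consists of the following data:

- a Hilbert space $\mathcal X$;
- an observable $\boldsymbol\nu$ on $\mathcal X$, given by a projection-valued measure on the cone of positive operators on $\mathcal J\Omega$;
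- a contraction $C:\mathcal F\to\mathcal F\otimes\mathcal X$ with $CZ=(Z\otimes I)C$ for all $Z\in\mathfrak M'$, such that $C=\mathbf 1[\hat h\le b+\Delta_{\boldsymbol\nu}]C$.

By cyclicity, it suffices to check the last identity on the vacuum. The *value* of the scheme is $\|\Gamma(T)^{1/2}D_{\boldsymbol\nu}C|0\rangle\|^2$, where $D_{\boldsymbol\nu}$ is the displacement controlled by $\boldsymbol\nu$.

**Lemma C.1.** *Every extended scheme at level $b$ has value at most $G_0(b)$.*

*Proof.* Discard the part where $\|\boldsymbol\nu\|$ is large. Replace $\boldsymbol\nu$ by a finitely valued function of it that is uniformly close to it and dominates it in operator order. By Lemma A.1(1), this can only increase $\Delta_{\boldsymbol\nu}$, so feasibility is preserved. By strong continuity of $W$, the change in value can be made arbitrarily small.

Choose an orthonormal basis of $\mathcal X$ diagonalizing the new observable. The components $C_i$ of $C$ commute with $\mathfrak M'$, so they lie in $\mathfrak M$. Every finite subfamily is feasible in Eq. (6), and the value is the sum over all components. ∎

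### C.2 Proof of the upper bound in Proposition B.1

Pass to a subsequence along which $g_{\mathbf c}(b_N\sqrt N)$ tends to its limit superior $g$. We construct an extended scheme at level $b$ with value at least $g$.

For optimal families, set $z_N=\sum_iK_i\Omega_{\mathbf c}\otimes|i\rangle$. Site $j$ has Hilbert space $\mathbb C\Omega_{c_j}\oplus\mathcal K_{c_j}$. Fix a free ultrafilter and work in the Hilbert space ultraproduct. Its vectors are classes of bounded sequences, its inner products are ultralimits, and bounded sequences of operators act on it. Let $T_\infty$ be the class of $T^{\otimes N}$.

**Step 1: a cutoff.** For $\ell>0$, let $z^\ell$ be the class of
$$z_N^\ell=\mathbf 1[|L_0|\le\ell\sqrt N]\;\mathbf 1[|L_0'|\le\ell\sqrt N]\;z_N .$$
These projections increase with $\ell$, so $z^\ell$ converges in norm to a vector $z$.

The reduced operator of $z_N$ on the primed systems is dominated by that of $\Omega_{\mathbf c}$. The same holds for $z_N^\ell$, because the reduced state of $\Omega_{\mathbf c}$ commutes with $L_0'$.

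Use this domination for the primed cutoff, and Eq. (7), conditioned on $\mathbf c$, for the unprimed one. Chebyshev's inequality gives
$$\|(T^{\otimes N})^{1/2}(z_N-z_N^\ell)\|\le2\|h_0\|/\ell.$$
Hence $\langle z,T_\infty z\rangle=g$.

**Step 2: few sites are disturbed.** Put $\mathcal K_{\rm d}=\mathcal K\ominus\mathcal J\Omega$, and choose $\beta\in(0,1)$ with $T\le\beta I$ on $\mathcal K_{\rm d}$. Let $\mathfrak n$ count the sites in $\mathcal K$, and let $\mathfrak n_{\rm d}$ count those in $\mathcal K_{\rm d}$.

Let $\Pi_M$ be the class of $\mathbf 1[\mathfrak n\le M\sqrt N,\ \mathfrak n_{\rm d}\le M]$. Let $\Pi$ be the strong limit of $\Pi_M$ as $M\to\infty$, and let $\mathcal H$ be its range. These projections commute with $T_\infty$.

By the choice of $\beta$ and Lemma A.1(2),
$$T^{\otimes N}\le\beta^{\mathfrak n_{\rm d}},\qquad T^{\otimes N}\le\kappa^{\mathfrak n}e^{\theta(L_0'-L_0)}.$$
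The last two factors commute, since $\delta\Omega_c=0$. Thus the part of $z_N^\ell$ outside the $M$-th cutoff contributes at most $\beta^M+(\kappa^Me^{2\theta\ell})^{\sqrt N}$ to the value. Let $N$, then $M$, then $\ell$ tend to infinity. We find that $\zeta=\Pi z$ satisfies
$$\langle\zeta,T_\infty\zeta\rangle=g.\tag{13}$$

**Step 3: commutation relations.** Call a Hermitian operator $X=\bigoplus_cX_c$ on $\bigoplus_c(\mathbb C\Omega_c\oplus\mathcal K_c)$ *admissible* if $\langle\Omega_c,X\Omega_c\rangle=0$ for every $c$. Let $U(X)$ be the class of $(e^{i\tau X})^{\otimes N}$.

For a single-site projection $P$,
$$e^{-i\tau X}Pe^{i\tau X}\le2P+2\tau^2\|X\|^2I.$$
Summing over sites shows that conjugation sends each of $\mathfrak n,\mathfrak n_{\rm d}$ to at most twice itself plus a constant. By Markov's inequality, $U(\pm X)$ preserves $\mathcal H$. Hence $U(X)$ commutes with $\Pi$.

Write $X=X_v+X_\perp$. Here $X_\perp$ is the compression to $\mathcal K$, and $X_v$ is the off-diagonal part, which is determined by $v=X\Omega\in\mathcal K$. On unit vectors $\xi$ with $\mathfrak n\le a$,
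$$\Big\|\sum_j(X_v)_j\,\xi\Big\|=O\big(\sqrt{N(a+1)}\big),\qquad\Big\|\sum_j(X_\perp)_j\,\xi\Big\|=O(a).\tag{14}$$
For the first bound, apply Cauchy–Schwarz to the lowering part. Its commutator with the raising part has norm $O(N)$, which bounds the raising part as well. If $v\in\mathcal K_{\rm d}$, this bound needs only $\mathfrak n_{\rm d}\le a$.

By Eq. (14), for every block-diagonal Hermitian $Z$, the average $N^{-1}\sum_jZ_j$ acts on $\mathcal H$ as the scalar $\langle\Omega,Z\Omega\rangle$. Moreover,
$$e^{i\tau X}e^{i\tau\widetilde X}=e^{i\tau(X+\widetilde X)}e^{i\tau^2Z_\tau},\qquad Z_\tau\to\tfrac i2[X,\widetilde X].$$
Therefore, on $\mathcal H$,
$$U(X)U(\widetilde X)=e^{-i\operatorname{Im}\langle X\Omega,\widetilde X\Omega\rangle}\,U(X+\widetilde X).\tag{15}$$

**Step 4: continuity.** Let $\mathcal H_{\rm reg}$ consist of the vectors $\xi\in\mathcal H$ for which $X\mapsto U(X)\xi$ is continuous. This is a closed invariant subspace. By Eq. (15), continuity can be checked along any spanning set of directions.

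By Eq. (14), every vector of $\mathcal H$ is continuous in the directions $X_\perp$ and in the directions $X_v$ with $v\in\mathcal K_{\rm d}$. For centered Hermitian $A$, the domination in Step 1 gives $\|\tau\sum_jA_j'z_N^\ell\|\le\|A\|$. Thus $z$, and hence $\zeta$, is also continuous in the direction $A'$.

These directions span all admissible operators. Indeed, a vector of $\mathcal K$ that is real-orthogonal to $\mathcal K_{\rm d}$ has the form $J\Omega$ with $J\in\mathcal J$. Suppose it is also real-orthogonal to $A'\Omega$ for $A=J+J^\dagger$. Then
$$0=\operatorname{Re}\langle A'\Omega,J\Omega\rangle=\tfrac12\operatorname{Tr}\rho^{1/2}A\rho^{1/2}A.$$
So $J^\dagger=-J\in\mathcal A$, which forces $J=0$. We conclude that $\zeta\in\mathcal H_{\rm reg}$.

By the Stone–von Neumann theorem, $\mathcal H_{\rm reg}=\mathcal F\otimes\mathcal X$ with $U(X_v)=W(v)\otimes I$. By Eq. (15), the operators $U(X_\perp)$ form a continuous abelian group commuting with these. The spectral theorem gives a block-diagonal, Hermitian matrix-valued observable $\boldsymbol\nu$ on $\mathcal X$ such that
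$$U(X)=W(X\Omega)\otimes e^{i\operatorname{Tr}\boldsymbol\nu X_\perp}.\tag{16}$$

If $X_\perp\ge0$, the generators $\tau\sum_j(X_\perp)_j$ are nonnegative and uniformly bounded on each invariant subspace $\mathfrak n\le M\sqrt N$. Hence $\boldsymbol\nu\ge0$. If $X_\perp$ is the projection onto $\mathcal K_{\rm d}$, the generator $\tau\mathfrak n_{\rm d}$ vanishes on $\mathcal H$. Hence $\boldsymbol\nu$ is supported on $\mathcal J\Omega$.

**Step 5: the fidelity test.** Choose an orthonormal eigenbasis $(e_l)$ of $T$ on $\mathcal K_{\rm d}$, adapted to the labels, with eigenvalues $\beta_l$. Let $\mathfrak n_l$ count the sites in $e_l$. On $\mathcal H$, these are commuting operators with nonnegative integer spectra, and $T_\infty=\prod_l\beta_l^{\mathfrak n_l}$, with the convention $0^0=1$.

The unitary $e^{is\mathfrak n_l}$ preserves $\mathcal H_{\rm reg}$. It conjugates $U(X_v)$ by multiplying the $e_l$-component of $v$ by $e^{is}$. The Fock number operator $\mathfrak n_l^{\mathcal F}$ generates the same action on $W(v)$. By irreducibility of $W$,
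$$\mathfrak n_l=\mathfrak n_l^{\mathcal F}\otimes I+I\otimes\mathfrak m_l$$
for commuting operators $\mathfrak m_l$. Restricting to $|0\rangle\otimes\mathcal X$ shows that $\mathfrak m_l\ge0$. Therefore
$$T_\infty\le\Gamma(T)\otimes I\quad\text{on }\mathcal H_{\rm reg}.\tag{17}$$

**Step 6: the scheme.** Set $\xi=D_{\boldsymbol\nu}^\dagger\zeta$. Equations (12) and (16) give
$$D_{\boldsymbol\nu}^\dagger U(A')D_{\boldsymbol\nu}=W(A'\Omega)\otimes I,\qquad D_{\boldsymbol\nu}^\dagger U(sh_0)D_{\boldsymbol\nu}=e^{is(\hat h-\Delta_{\boldsymbol\nu})}.\tag{18}$$

For a finite sum $Z=\sum_l\alpha_lW(A_l'\Omega)$, the domination in Step 1 and Eq. (10) yield
$$\|(Z\otimes I)\xi\|\le\Big\|\sum_l\alpha_lU(A_l')z\Big\|\le\lim_N\Big\|\sum_l\alpha_l(e^{i\tau A_l'})^{\otimes N}\Omega_{\mathbf c}\Big\|=\|Z|0\rangle\|.$$
Thus $Z|0\rangle\mapsto(Z\otimes I)\xi$ extends to a contraction $C$ that intertwines $\mathfrak M'$ and satisfies $C|0\rangle=\xi$.

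The distributions of $\tau L_0$ in $z_N^\ell$ are supported in $[-\ell,b_N]$. Their ultralimit is the spectral measure of $z^\ell$ for the group $U(sh_0)$, so that measure is supported in $(-\infty,b]$. This property survives the limit $\ell\to\infty$ and the commuting projection $\Pi$. By Eq. (18), $\xi=\mathbf 1[\hat h\le b+\Delta_{\boldsymbol\nu}]\xi$.

We have constructed an extended scheme at level $b$. Its value is at least $g$ by Eqs. (13) and (17). Lemma C.1 gives $g\le G_0(b)$, completing the proof of Proposition B.1. ∎

## Appendix D. Proofs of Theorems 3.5 and 3.7

### D.1 Convergence and continuity

If $h_0=0$, then $r=1$, and Lemma A.1(1) gives $\mathcal J=0$. In this case $G_0(b)=\mathbf 1[b\ge0]$ and $G(b)=\Phi(b/\sqrt V)$, so Theorem 3.5 follows from Theorem 3.2. Assume from now on that $h_0\ne0$.

The empirical label distribution and $\tau\sum_jy_{c_j}$ converge jointly in law to $((p_c),Y)$. Use a Skorokhod representation and bounded convergence in Eq. (9). Proposition B.1 gives
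$$g_N(b_N\sqrt N)\to G(b)\qquad\text{whenever }b_N\to b.\tag{19}$$
Lemma A.2 with $s=\ln N$ now proves $F_N(m)\to G(b)$.

Equations (7) and (8) imply
$$\Phi_r(b/\sqrt V)\le G(b)\le\Phi(b/\sqrt V).\tag{20}$$
So $G$ tends to $0$ and $1$ at the two ends of $\mathbb R$. For $b'>b$, split a feasible family at level $b'$ by $P_{b\sqrt N}$ and apply Eq. (7). This gives
$$0\le\sqrt{G(b')}-\sqrt{G(b)}\le\big(\Phi(b'/\sqrt V)-\Phi(b/\sqrt V)\big)^{1/2}.$$
Hence $G$ is continuous.

### D.2 Strict monotonicity

It suffices to treat $G_0$. Proposition B.1 and the construction in Appendix C.2 supply an extended scheme $(\mathcal X,\boldsymbol\nu,C)$ of value exactly $G_0(b)$. This value is positive, since it is at least $\langle0|\mathbf 1[\hat h\le b]|0\rangle^2$.

Suppose $G_0(b')=G_0(b)$ for some $b'>b$. Put $\chi=\mathbf 1[b<\hat h-\Delta_{\boldsymbol\nu}\le b']$. For a contraction $\widetilde C\in\mathfrak M$, a unit vector $e\in\mathcal X$ and $|s|<1$, consider
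$$\sqrt{1-s^2}\,C+s\,\chi(\widetilde C\otimes|e\rangle).$$
The two terms have orthogonal ranges, so this is an extended scheme at level $b'$. By Lemma C.1, its value is maximal at $s=0$, and the derivative there vanishes. Since the vacuum is cyclic for $\mathfrak M$, it follows that
$$\chi D_{\boldsymbol\nu}^\dagger w=0,\qquad w:=\Gamma(T)D_{\boldsymbol\nu}C|0\rangle .$$
By Eq. (12), $w$ has no spectral weight in $(b,b']$ for the observable $O=\hat h+\operatorname{Tr}\boldsymbol\nu h_0$.

Let $u$ be the component of $h_0\Omega$ in $\mathcal K_{\rm d}$. It is nonzero, because $\mathcal J$ contains no nonzero Hermitian element. The group $W(isu)$ therefore translates $O$ at nonzero speed.

The vector $w$ lies in the range of $\beta^{\mathfrak n_{\rm d}^{\mathcal F}}$, where $\mathfrak n_{\rm d}^{\mathcal F}$ counts particles in $\mathcal K_{\rm d}$. The usual bounds on creation and annihilation operators give, for a constant $M$,
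$$\|\varphi(iu)^jw\|\le(2\|u\|)^j\sup_{a\ge0}\beta^a\sqrt{(a+j)!/a!}\le M^j\sqrt{j!}\,.$$
So $s\mapsto W(isu)w$ extends to an entire function.

Take any vector spectrally supported in the middle third of $(b,b']$. Its inner product with $W(isu)w$ vanishes for small real $s$, and hence for all $s$. Translates of the middle third cover $\mathbb R$, so $w=0$. This contradicts $G_0(b)>0$.

Thus $G$ is strictly increasing. The expansion of $\ln m_N(\varepsilon)$ follows by monotonicity of $F_N$, which completes the proof of Theorem 3.5. ∎

### D.3 Proof of Theorem 3.7

Put $m=2^k$ and $t=\ln m-NS$. There are families $(K_i)$ feasible for $g_N(t)$ whose values tend to $G(b)$ and which have at most $e^{N^{2/3}}$ members. If $h_0=0$, take the single operator $P_t$. Otherwise, repeat the proof of Eq. (19) with the restricted version of Proposition B.1. Taking direct sums over label sequences does not increase the number of operators.

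Let $\widetilde P=P_{N^{2/3}}$. Then $\operatorname{Tr}\rho^{\otimes N}(I-\widetilde P)\to0$ and $\operatorname{rank}\widetilde P\le me^{O(N^{2/3})}$.

Choose an isometric decoder whose range contains $\operatorname{ran}P_t$, and use it to regard each $K_i$ as a map into $\mathbb C^m$. On $\operatorname{ran}\widetilde P$, complete $(K_i\widetilde P)$ to a channel. To do so, split the square root of $\widetilde P-\sum_i\widetilde PK_i^\dagger K_i\widetilde P$ into blocks of $m$ rows. The completed channel has $e^{O(N^{2/3})}$ Kraus operators.

Since $V>0$, we have $S<n_0\ln2$, so $2^{n-k}$ grows exponentially in $N$. For large $N$, the Stinespring isometry therefore maps $\operatorname{ran}\widetilde P$ into $\mathbb C^{2^k}\otimes\mathbb C^{2^{n-k}}$. Extend it to an $n$-qubit unitary.

The input component outside $\widetilde P$ has vanishing mean squared norm, so this QAE has fidelity at least $G(b)-o(1)$. Theorem 3.5 gives the matching upper bound. ∎

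## Appendix E. Proofs of Theorems 3.6 and 3.3

The inequalities in Theorem 3.6 are Eq. (20). Theorem 3.2 gives equality on the left for non-oblique sources, and the two bounds coincide when $r=1$. It remains to prove the two strictness claims.

### E.1 Oblique sources improve on projection

Suppose $\mathcal J\ne0$. By Lemma A.1(1), $h_0\ne0$ and there is $\nu$ with $\Delta_\nu>0$. In Eq. (6), take
$$(C_1,\nu_1)=(\mathbf 1[\hat h\le b],\,0),\qquad(C_2,\nu_2)=(\mathbf 1[b<\hat h\le b+\Delta_\nu],\,\nu).$$

Applying Eq. (2) to exponentials of $\hat h$ shows that the first term is $\Pr[Z_1\le b,\ Z_2\le b]$. Here $Z_1,Z_2$ are centered and jointly normal, with variance $\operatorname{Tr}\rho h_0^2$ and covariance $\mathbb E\langle\psi|h_0|\psi\rangle^2$. Replacing $b$ by $b-Y$ and averaging gives $\Phi_r(b/\sqrt V)$.

Since $\Gamma(T)\ge|0\rangle\langle0|$, the second term is at least $|\langle0|D_\nu C_2|0\rangle|^2$. The vector $D_\nu^\dagger|0\rangle$ is a positive multiple of $e^{\varphi(B_\nu\Omega)/2}|0\rangle$, and $\varphi(B_\nu\Omega)$ commutes with $\hat h$. The overlap is therefore the integral of a positive function over an event of positive probability. It is nonzero for every $b$, so $G(b)>\Phi_r(b/\sqrt V)$. ∎

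### E.2 Blind compression is worse than visible compression when $r<1$

We first show that $R(x)<\Phi(x)$. Cauchy–Schwarz gives $R(x)\le\Phi(x)$. If equality held, convolutions of the normalized law $\gamma\mathbf 1_{(-\infty,x]}/\Phi(x)$ with a sequence of shift distributions would converge to $\gamma$ in total variation. Those shift distributions would be tight. A limit point would exhibit the truncated normal law as a convolution factor of a normal law. This is impossible, because every such factor is normal [Cramér, 1936].

Now put $\sigma^2=(1-r)V>0$, and let $\gamma_\sigma$ be the centered normal density of variance $\sigma^2$. We prove
$$G(b)\le\mathbb E\,R\Big(\frac{b-X}{\sigma}\Big),\qquad X\sim\mathcal N(0,rV).\tag{21}$$
Since $\mathbb E\,\Phi((b-X)/\sigma)=\Phi(b/\sqrt V)$, this gives the required strict inequality.

Embed $\mathcal K$ isometrically in $L^2(\mu;H)$ by sending $A\Omega$ to the function $\psi\mapsto A\psi$. Let $P$ project each fiber onto $\psi$. Then $T$ is the compression of $P$, and $\Gamma(T)$ is the compression of $\Gamma(P)$.

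Write $h_0\Omega=v_1+v_2$ with $v_1=Ph_0\Omega$. Then $\|v_2\|^2=\sigma^2$ and $\|v_1\|^2+\operatorname{Var}Y=rV$. The fields $\varphi(v_1)$ and $\varphi(v_2)$ commute with each other and with $\mathfrak M$, because the relevant inner products are real. Using $J_a\psi\in\mathbb C\psi$, we also have
$$\langle v_2,B_\nu\Omega\rangle=\sum_a\big(\operatorname{Tr}\rho h_0J_a^\dagger J_a-\operatorname{Tr}\rho J_a^\dagger h_0J_a\big)=\Delta_\nu.\tag{22}$$

Take a family feasible in Eq. (6). Let $f_i(x,q)$ be the density of the joint law of $(\varphi(v_1),\varphi(v_2))$ in $C_i|0\rangle$, relative to the vacuum law. The commutation just noted gives $\sum_if_i\le1$. Moreover, $f_i(x,q)=0$ unless $x+q\le b+\Delta_{\nu_i}$.

Factor the Fock space over $\operatorname{ran}P$, the mode $\mathbb Cv_2$, and the remaining modes. The operator $\Gamma(P)$ is at most the vacuum projection of the mode $\mathbb Cv_2$. By Eq. (22), conjugating this projection by $D_\nu$ gives the projection onto a coherent state whose $\varphi(v_2)$-density is $\gamma_\sigma(q-\Delta_\nu)$. The triangle inequality for the integral over $q$ yields
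$$\|\Gamma(T)^{1/2}D_{\nu_i}C_i|0\rangle\|^2\le\mathbb E_x\,a_i(x)^2,\qquad a_i(x)=\int\sqrt{\gamma_\sigma(q-\Delta_{\nu_i})\,\gamma_\sigma(q)\,f_i(x,q)}\;dq,$$
where $x\sim\mathcal N(0,\|v_1\|^2)$.

For fixed $x$, choose probabilities $\pi_i$ proportional to $a_i(x)^2$. Then $\sum_ia_i^2=(\sum_i\sqrt{\pi_i}\,a_i)^2$. Cauchy–Schwarz in $i$ under the integral bounds this by $R((b-x)/\sigma)$. Averaging over $x$, replacing $b$ by $b-Y$, and averaging again proves Eq. (21). This completes the proof of Theorem 3.6. ∎

### E.3 Proof of Theorem 3.3

After a change of basis and phases, $\psi_\pm=\sqrt\lambda\,|0\rangle\pm\sqrt{1-\lambda}\,|1\rangle$ with $\frac12<\lambda<1$. The source is oblique, has a single label, and satisfies $V>0$ and $r=0$. Equation (21) gives $G(b)\le R(b/\sqrt V)$.

The space $\mathcal J$ is spanned by the operator $J$ with $J\psi_\pm=\pm\psi_\pm$. This operator is off-diagonal, so $J^\dagger J$ is diagonal and $B_\nu$ is a multiple of $h$. By Eq. (22), $B_\nu=\Delta_\nu h/V$. Every value $\Delta_\nu\ge0$ is available.

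Given probabilities $\pi_i$ and shifts $\Delta_i\ge0$, choose $\nu_i$ with $\Delta_{\nu_i}=\Delta_i$. With $\sigma=\sqrt V$, set
$$w_i(q)=\pi_i\gamma_\sigma(q-\Delta_i)\mathbf 1[q\le b+\Delta_i],\qquad C_i=\Big(\frac{w_i}{\sum_lw_l}\Big)^{1/2}(\hat h),$$
where $0/0=0$. This family is feasible.

As a function of $\hat h$, the vector $D_{\nu_i}^\dagger|0\rangle$ has wavefunction $\gamma_\sigma(q-\Delta_i)^{1/2}$. Using $\Gamma(T)\ge|0\rangle\langle0|$ and Cauchy–Schwarz,
$$\sqrt{G(b)}\ge\sum_i\sqrt{\pi_i}\,\langle0|D_{\nu_i}C_i|0\rangle=\int\Big[\gamma_\sigma(q)\sum_iw_i(q)\Big]^{1/2}dq .$$
Taking the supremum gives $G(b)=R(b/\sqrt V)$. The convergence follows from Theorem 3.5, and the strict bounds on $R$ follow from Theorem 3.6. ∎
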